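# Uniform convergence for regularized learners: an exact law under label noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tightest algorithm-dependent uniform convergence bound can be vacuous for a learner whose generalization gap is negligible. We ask how large this bound can be, as a function of the gap, when the learner minimizes its training loss plus a regularizer. For the 0-1 loss we find the exact asymptotic answer: it is an ROC curve determined by the label noise. If binary labels are flipped at rate $\eta$, the bound is at most $(1-\eta)/\eta$ times the gap, up to sampling error, and this constant is optimal. Nothing is assumed about the hypothesis class or the regularizer.

It follows that, under label noise, uniform convergence explains a generalizing algorithm if and only if the algorithm has an implicit regularizer. A similar guarantee holds for networks of any architecture that minimize regularized cross-entropy. Weight decay inside SGD is not enough: we give an example in which its gap vanishes, its test error is asymptotically optimal, and uniform convergence is vacuous.

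## 1 Introduction

A common plan for explaining generalization has two steps. First, identify what the training algorithm regularizes. Then apply uniform convergence (u.c.) to the hypotheses that this regularization allows.

The thesis of Nagarajan (2021) pursues this plan and then challenges it. Following Nagarajan and Kolter (2019), it defines the tightest u.c. bound available for a given algorithm and distribution, and exhibits learners that generalize although this bound is vacuous. It notes in passing that explicitly regularized training might behave differently.

Suppose that the first step has succeeded completely, so that we know an objective which the learner minimizes. Does this guarantee the second step?

> *If a learner minimizes its training loss plus a regularizer, and its generalization gap is $g$, how large can its tightest uniform convergence bound be?*

With noiseless labels there is no guarantee, because the interpolating learners in the thesis already minimize the training error. We show that this is the endpoint of an exact law.

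Here is the intuition. Uniform convergence fails through a "bad" dataset, a typical sample on which the learned hypothesis does much worse than on the population. When labels are noisy, a class that can be unusually wrong on typical samples can also be unusually right on them. A minimizer takes those opportunities, and they appear in its generalization gap.

**Our contributions.**

1. We define a curve $\Psi_D$ from the label noise, and construct empirical risk minimizers with gap $g$ and tightest u.c. bound $\Psi_D(g)$ (Theorem 1).
2. We prove that no regularized learner does worse, for any number of classes. For a general algorithm, one adds to $g$ its distance from being a regularized minimizer (Theorem 2).
3. For networks that minimize regularized cross-entropy, we bound the tightest u.c. bound and an associated Rademacher complexity by the cross-entropy gap (Theorem 3).
4. We show that SGD with weight decay can fail to have any implicit regularizer. In that example even one-sided u.c. is loose (Theorem 4).

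### 1.1 Related work

**Failures of uniform convergence.** Negrea et al. (2020), Zhou et al. (2020), Yang et al. (2021) and Glasgow et al. (2023) extend the examples of Nagarajan and Kolter to other interpolating learners. The remedies in these works change the question: they analyze a surrogate hypothesis, restrict the supremum to interpolators, or use a model-specific argument. Gastpar et al. (2024) study the different question of whether the gap can be estimated. We keep the original learner and the original two-sided definition. To our knowledge, no general upper bound on this quantity in terms of the gap was known.

**Necessity of uniform convergence.** Our closest predecessor is Vapnik's equivalence between strict consistency of empirical risk minimization and *one-sided* u.c. (Vapnik, 1998). Bartlett and Mendelson (2006), Chatterjee (2014), and van de Geer and Wainwright (2017) describe the risk of a minimizer through localized suprema, and our Lemma 1 is a simple argument in that tradition. These results concern empirical losses that are too small, whereas a bad dataset makes the empirical loss too large. Gollakota et al. (2023) characterize *testable* learning by Rademacher complexity, but that model imposes requirements across all distributions.

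**Label noise and implicit bias.** Fitting noise is a classical measure of capacity (Efron, 2004; Zhang et al., 2017), and Garg et al. (2021) turn it into a bound on test error. Dauber et al. (2020) rule out broad families of implicit regularizers for SGD in stochastic convex optimization.

**Technique.** Our main tool, Lemma 2, is a one-sided counterpart of the contraction principle (Ledoux and Talagrand, 1991). It uses Lindeberg's replacement method with rarely arriving examples, in the spirit of interpolation for infinitely divisible laws (Houdré et al., 1998).

## 2 Setup

Let $D$ be a distribution over examples $z=(x,y)\in\mathcal X\times[K]$, where $\mathcal X$ is a standard Borel space and $K\ge2$. Write $p_k(x)=\mathbb P[y=k\mid x]$, and let $p_{\max}(x)$ and $p_{\min}(x)$ be the largest and smallest of these $K$ numbers.

A hypothesis $h$ has loss $\ell_h(z)\ge0$, test loss $L_D(h)$, and empirical loss $\hat L_S(h)$ on a sample $S\sim D^m$. The loss is the 0-1 error unless stated otherwise. The algorithm outputs $h_S$, and its random seed is fixed, as in the thesis. As usual, we assume that the suprema and infima below are measurable. Throughout,
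$$\zeta=\sqrt{\ln(1/\delta)/(2m)}.$$

**Definition 1** (Nagarajan, 2021, Chapter 9). The **generalization error** $\epsilon_{\rm gen}(m,\delta)$ is the least $\epsilon$ such that $L_D(h_S)-\hat L_S(h_S)\le\epsilon$ with probability at least $1-\delta$. The **tightest uniform convergence bound** is
$$\epsilon_{\text{unif-alg}}(m,\delta)=\inf_{\mathcal S:\,D^m(\mathcal S)\ge1-\delta}\ \sup_{S,S'\in\mathcal S}\big|L_D(h_S)-\hat L_{S'}(h_S)\big|.$$

We use two consequences of this definition. The second is the argument of Nagarajan and Kolter.

**Fact 1.** Suppose a fixed class $\mathcal H^\star$ contains $h_S$ with probability at least $1-\delta_1$, and $\sup_{\mathcal H^\star}|L_D-\hat L_S|\le\epsilon$ with probability at least $1-\delta_2$. Then $\epsilon_{\text{unif-alg}}(m,\delta_1+\delta_2)\le\epsilon$.

**Fact 2.** Suppose $S'$ is a function of $S$ with law $D^m$, and $|L_D(h_S)-\hat L_{S'}(h_S)|\ge\epsilon$ with probability greater than $2\delta$. Then $\epsilon_{\text{unif-alg}}(m,\delta)\ge\epsilon$.

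For Fact 1, intersect the two events. For Fact 2, any admissible $\mathcal S$ contains both $S$ and $S'$ with probability at least $1-2\delta$.

**Definition 2.** A **regularizer** is any function $R$ from hypotheses to $[0,\infty]$ that does not depend on $S$. We call $h$ a **$\xi$-minimizer** of $\hat L_S+R$ if $R(h)<\infty$ and
$$\hat L_S(h)+R(h)\le\inf_{h'}\big(\hat L_S(h')+R(h')\big)+\xi .$$
The **regularization error** $\epsilon_{\rm reg}(m,\delta)$ is the infimum of those $\xi$ for which some regularizer makes $h_S$ a $\xi$-minimizer with probability at least $1-\delta$.

Constrained, penalized and structural risk minimization all have $\epsilon_{\rm reg}=0$. The regularizer need not be convex or known to the algorithm. Like the set $\mathcal S$ in Definition 1, it may depend on $D$ and $m$.

## 3 Warm-up: the price of a bad dataset

Consider a learner that follows the Bayes classifier, except that it may switch to the least likely label at finitely many points of a region $A$. Such switches do not affect its test error. On a suitable dataset they can spoil every correct prediction in $A$, raising the empirical error by $\mathbb E[\mathbf 1_Ap_{\max}]$.

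A minimizer must also use these switches wherever the training label is the least likely one. This opens a generalization gap of $\mathbb E[\mathbf 1_Ap_{\min}]$. Optimizing over the region leads to the following curve.

**Definition 3.** The **noise curve** of $D$ is
$$\Psi_D(g)=\sup\big\{\mathbb E[a\,p_{\max}]\ :\ a:\mathcal X\to[0,1],\ \mathbb E[a\,p_{\min}]\le g\big\},\qquad g\ge0 .$$

This is an unnormalized ROC curve. It is concave and nondecreasing, and for $g\ge\mathbb Ep_{\min}$ it equals the Bayes accuracy $\mathbb Ep_{\max}$. If deterministic binary labels are flipped at rate $\eta\in(0,1/2]$, then
$$\Psi_D(g)=\min\Big\{\frac{1-\eta}{\eta}\,g,\ 1-\eta\Big\}.$$

For $0<g<\mathbb Ep_{\min}$, the Neyman–Pearson lemma gives a threshold $\lambda\ge1$ and an optimal $a$ with $\mathbb E[a\,p_{\min}]=g$. This $a$ equals $1$ where $p_{\max}>\lambda p_{\min}$ and $0$ where $p_{\max}<\lambda p_{\min}$. Hence
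$$\Psi_D(g)=\lambda g+\mathbb E\,(p_{\max}-\lambda p_{\min})_+ .\tag{1}$$

**Theorem 1.** *Suppose that the input distribution has no atoms, and let $0\le g\le\mathbb Ep_{\min}$. There is a hypothesis class, and an algorithm that almost surely minimizes the training error over it, such that every output has the Bayes error and, for all $\delta\in(0,1/2)$,*
$$\lim_{m\to\infty}\epsilon_{\rm gen}(m,\delta)=g,\qquad\liminf_{m\to\infty}\epsilon_{\text{unif-alg}}(m,\delta)\ge\Psi_D(g).$$

*Proof.* Choose a set $A$ with $\mathbb E[\mathbf 1_Ap_{\min}]=g$ and $\mathbb E[\mathbf 1_Ap_{\max}]=\Psi_D(g)$. At the two endpoints take $\{p_{\min}=0\}$ and $\mathcal X$. Otherwise take the threshold rule above, splitting the set of ties by atomlessness.

Let $k^+(x)\ne k^-(x)$ be a most likely and a least likely label. For finite $T\subseteq A$, let $h_T$ predict $k^-$ on $T$ and $k^+$ elsewhere. These hypotheses form our class, and each has test accuracy $\mathbb Ep_{\max}$.

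Split $\mathcal X$ into sets $\mathcal X_0,\mathcal X_1$ of mass $1/2$. Atomless standard probability spaces are isomorphic, so there is a $D$-preserving map that exchanges $\mathcal X_0\times[K]$ and $\mathcal X_1\times[K]$. Apply it to each example of $S$ to get $S'\sim D^m$. Almost surely, the $2m$ inputs of $S$ and $S'$ are distinct. The algorithm outputs $h_T$ with
$$T=\{x_i\in A:y_i=k^-(x_i)\}\ \cup\ \{x_i'\in A:y_i'=k^+(x_i')\}.$$

This hypothesis is correct at every training point where some member of the class is correct, so it minimizes the training error. By the law of large numbers, its accuracy tends to $\mathbb Ep_{\max}+g$ on $S$ and to $\mathbb Ep_{\max}-\Psi_D(g)$ on $S'$. Fact 2 completes the proof. ∎

The construction adapts the abstract example in Chapter 9 of the thesis, which corresponds to noiseless labels, $g=0$ and $\Psi_D(0)=1$.

## 4 Main result

The warm-up uses a very special class, in which each prediction can be changed separately. Our main result says that it is nevertheless the worst case.

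**Theorem 2.** *For any distribution, algorithm, sample size $m$ and $\delta\in(0,1/5)$, let*
$$g=\epsilon_{\rm gen}(m,\delta)+\epsilon_{\rm reg}(m,\delta)+\zeta+2/\sqrt m .$$
*Then $g>0$ and*
$$\epsilon_{\text{unif-alg}}(m,5\delta)\le\max\{g,\Psi_D(g)\}+\zeta .$$
*Conversely, at every $(m,\delta)$ we have $\epsilon_{\rm gen}\le\epsilon_{\text{unif-alg}}$ and $\epsilon_{\rm reg}\le2\,\epsilon_{\text{unif-alg}}$.*

The maximum equals $\Psi_D(g)$ whenever $g\le\mathbb Ep_{\max}$, as one sees by taking $a$ constant in Definition 3. Theorems 1 and 2 therefore match.

For example, consider binary classification with $10\%$ of the labels flipped. Up to sampling error, a regularized learner with a gap of $1\%$ has a u.c. bound of at most $9\%$, whatever its hypothesis class. Its bound can reach the vacuous value of $90\%$ only if the gap is at least $10\%$, which is the gap of a Bayes-optimal interpolator.

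**Corollary 1.**

*(a) If $p_{\max}\le\kappa\,p_{\min}$ almost surely, then every algorithm satisfies*
$$\epsilon_{\text{unif-alg}}(m,\delta)\ge\tfrac13(\epsilon_{\rm gen}+\epsilon_{\rm reg})(m,\delta),$$
$$\epsilon_{\text{unif-alg}}(m,5\delta)\le\kappa\,(\epsilon_{\rm gen}+\epsilon_{\rm reg})(m,\delta)+O(\kappa\zeta).$$

*(b) Fix $D$ with atomless inputs, and take limits as $m\to\infty$ for every $\delta\in(0,1/2)$. The implication "$\epsilon_{\rm gen}\to0\Rightarrow\epsilon_{\text{unif-alg}}\to0$" holds for all regularized minimizers if and only if $p_{\min}>0$ almost surely.*

*Proof.* For (a), use $\Psi_D(g)\le\kappa g$. For (b), note that $\Psi_D(g)\le g/\eta+\mathbb P[p_{\min}<\eta]$ for every $\eta>0$. If $p_{\min}>0$ almost surely, then $\Psi_D(g)\to0$ as $g\to0$, and Theorem 2 applies. Otherwise $\Psi_D(0)>0$, and Theorem 1 with $g=0$ is a counterexample. ∎

By part (a), under label noise a generalizing algorithm admits a u.c. explanation exactly when it has an approximate implicit regularizer.

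**Proof outline.** We first use the regularizer to find a fixed class that usually contains $h_S$ and on which the empirical loss is not much too *small*. We must then show that the empirical loss is not much too *large* on the same class.

Symmetrization does not do this, since one-sided deviations need not control Rademacher complexity. For instance, the noiseless binary warm-up class has no downward deviations, yet it shatters every sample. Instead we compare the two deviations one example at a time. The comparison for a single example gives exactly the ratio $p_{\max}/p_{\min}$.

## 5 Proof of Theorem 2

We state the first two lemmas for general losses, so that we can reuse them for neural networks.

### 5.1 From a regularizer to one-sided convergence

**Lemma 1.** *Let $\hat h$ be a random hypothesis, jointly distributed with $S\sim D^m$. Let $\mathcal E$ be the event that*

- *$\hat h$ is a $\xi$-minimizer of $\hat L_S+R$,*
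- *$L_D(\hat h)-\hat L_S(\hat h)\le g_0$, and*
- *$\mathbb E_{z\sim D}\,\ell_{\hat h}(z)^2\le B^2$.*

*Suppose $\mathbb P[\mathcal E]>\delta$. Then there is a fixed nonempty class $\mathcal H^\star$, on which $L_D\le B$, such that*
$$\mathbb P[\hat h\in\mathcal H^\star]\ge\mathbb P[\mathcal E]-\delta,\qquad\mathbb E\sup_{\mathcal H^\star}(L_D-\hat L_S)\le g_0+\xi+\zeta',$$
*where $\zeta'=B/\sqrt{m\delta}$. For losses in $[0,1]$ one may take $B=1$ and $\zeta'=\zeta$.*

*Proof.* Let $\mathcal H_B=\{h:R(h)<\infty,\ \mathbb E\ell_h^2\le B^2\}$ and $\Phi(S)=\inf_{\mathcal H_B}(\hat L_S+R)$. Comparison with a fixed member of $\mathcal H_B$ shows that $\Phi$ is square integrable.

Let $S^{(i)}$ be $S$ with its $i$th example replaced by an independent copy $z_i'$. If $h$ attains $\Phi(S)$ to within $\alpha$, then nonnegativity of the loss gives
$$\Phi(S^{(i)})-\Phi(S)\le\ell_h(z_i')/m+\alpha.$$
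Condition on $S$ and let $\alpha\to0$. The Efron–Stein inequality then gives
$$\operatorname{Var}\Phi\le\sum_{i=1}^m\mathbb E\big(\Phi(S^{(i)})-\Phi(S)\big)_+^2\le B^2/m .$$
By Chebyshev's inequality, $\Phi(S)\le\mathbb E\Phi+\zeta'$ with probability at least $1-\delta$. For losses in $[0,1]$, McDiarmid's inequality gives this with $\zeta'=\zeta$. Define
$$\mathcal H^\star=\{h\in\mathcal H_B:\ L_D(h)+R(h)\le\mathbb E\Phi+g_0+\xi+\zeta'\}.$$

On $\mathcal E$ we have $L_D(\hat h)+R(\hat h)\le\Phi(S)+\xi+g_0$, which proves the first claim. For any $h\in\mathcal H^\star$,
$$L_D(h)-\hat L_S(h)\le L_D(h)+R(h)-\Phi(S)\le\mathbb E\Phi-\Phi(S)+g_0+\xi+\zeta' .$$
Taking the supremum and then the expectation proves the second. ∎

Thus the useful class is a sublevel set of the *population objective* $L_D+R$. It can be much smaller than a sublevel set of $R$, such as a norm ball.

### 5.2 From one example to a dataset

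Let $\mathcal H$ be a nonempty class on which $L_D\le B$. Let $u_h(z')\in[0,1]$ be a second family of functions indexed by $\mathcal H$, with $z'$ drawn from a distribution $D'$. Write $U(h)$ for the mean of $u_h$, and $\hat U_{S'}(h)$ for its average over $S'\sim D'^m$. We want to compare
$$\Delta^\uparrow=\mathbb E\sup_{\mathcal H}(\hat U_{S'}-U)\qquad\text{and}\qquad\Delta^\downarrow=\mathbb E\sup_{\mathcal H}(L_D-\hat L_S).$$

For $h_0\in\mathcal H$ and $c:\mathcal H\to[0,\infty)$, define
$$\mathsf{Up}(h_0,c)=\mathbb E_{z'\sim D'}\sup_h\big[u_h(z')-u_{h_0}(z')-c(h)\big]_+,$$
$$\mathsf{Down}(h_0,c)=\mathbb E_{z\sim D}\sup_h\big[\ell_{h_0}(z)-\ell_h(z)-c(h)\big]_+ .$$
Think of $h_0$ as the current best hypothesis and of $c(h)$ as the amount by which $h$ trails it. These quantities are the expected gains from switching hypotheses after seeing one new example.

**Lemma 2.** *Let $\lambda\ge1$ and $\tau\ge0$. If $\mathsf{Up}(h_0,c)\le\lambda\,\mathsf{Down}(h_0,c)+\tau$ for all $h_0$ and $c$, then*
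$$\Delta^\uparrow\le\lambda\Big(\Delta^\downarrow+\frac{B+1}{\sqrt m}\Big)+\tau .$$

*Proof.* Fix an integer $n\ge m$ and put $s=m/n$. Take independent $z\sim D$, $z'\sim D'$, $\beta\sim\mathrm{Bernoulli}(s)$ and $\beta'\sim\mathrm{Bernoulli}(s/\lambda)$. Define two mean-zero random functions on $\mathcal H$:
$$F(h)=\beta'u_h(z')-\tfrac s\lambda U(h),\qquad G(h)=sL_D(h)-\beta\ell_h(z).$$

**Step 1: one replacement.** We claim that every $\psi:\mathcal H\to\mathbb R$ that is bounded above satisfies
$$\mathbb E\sup(\psi+F)\le\mathbb E\sup(\psi+G)+s\tau/\lambda+(B+2)s^2.\tag{2}$$
Let $M=\sup(\psi-\frac s\lambda U)$ and $c=M-\psi+\frac s\lambda U\ge0$. Choose $h_0$ with $c(h_0)\le s^2$. Conditioning on $\beta'$ gives
$$\begin{aligned}\mathbb E\sup(\psi+F)&=M+\tfrac s\lambda\,\mathbb E\sup_h\,[u_h(z')-c(h)]\\&\le M+\tfrac s\lambda\big(U(h_0)+\mathsf{Up}(h_0,c)\big)\\&\le\psi(h_0)+s^2+\tfrac s\lambda\,\mathsf{Up}(h_0,c).\end{aligned}\tag{3}$$

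Since $\mathbb EG(h_0)=0$, we also have
$$\mathbb E\sup(\psi+G)=\psi(h_0)+\mathbb E\sup_h\big[\psi(h)-\psi(h_0)+G(h)-G(h_0)\big].$$
The last supremum is always nonnegative, because $h=h_0$ is allowed. Moreover, $\psi(h)-\psi(h_0)\ge-c(h)-s$. When $\beta=1$ we also have $G(h)-G(h_0)\ge\ell_{h_0}(z)-\ell_h(z)-sB$. Keeping only the event $\beta=1$ therefore gives
$$\mathbb E\sup(\psi+G)\ge\psi(h_0)+s\,\mathsf{Down}(h_0,c)-(B+1)s^2.\tag{4}$$
Inequalities (3) and (4), together with the hypothesis of the lemma, prove (2).

**Step 2: $n$ replacements.** Take independent copies $F_1,\dots,F_n$ and $G_1,\dots,G_n$. Replace the $F_i$ by the $G_i$ one at a time. At each step apply (2) conditionally, with $\psi$ the sum of the other $n-1$ terms. This sum is bounded above, since $F_i\le1$ and $G_i\le sB$. We obtain
$$\mathbb E\sup\sum_iF_i\le\mathbb E\sup\sum_iG_i+m\tau/\lambda+(B+2)ms.\tag{5}$$

**Step 3: returning to samples of size $m$.** The function $\sum_iG_i$ has the law of $mL_D(h)-\sum_{i\le J}\ell_h(z_i)$. Here $J$ is binomial, independent of the $z_i$, with mean $m$ and variance at most $m$. Since the loss is nonnegative, this function is at most
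$$\sum_{i\le J\wedge m}\big(L_D(h)-\ell_h(z_i)\big)+B(m-J)_+ .$$
By Jensen's inequality, adding independent mean-zero terms cannot decrease an expected supremum. Hence
$$\mathbb E\sup\sum_iG_i\le m\Delta^\downarrow+B\sqrt m.\tag{6}$$

Similarly, $\sum_iF_i$ has the law of $\sum_{i\le J'}u_h(z_i')-\frac m\lambda U(h)$, where $J'$ has mean $m/\lambda$ and variance at most $m$. Since $0\le u_h\le1$ and $m/\lambda\le m$, this function is at least
$$\sum_{i\le J'\wedge m}\big(u_h(z_i')-U(h)\big)-(m/\lambda-J')_+ .$$
For $k\le m$, averaging over the $k$-element subsets of $S'$ shows that
$$\mathbb E\sup_h\sum_{i\le k}\big(u_h(z_i')-U(h)\big)\ge k\Delta^\uparrow.$$
Using $0\le\Delta^\uparrow\le1$, we get
$$\begin{aligned}\mathbb E\sup\sum_iF_i&\ge\tfrac m\lambda\Delta^\uparrow-\mathbb E(J'-m)_+-\mathbb E(m/\lambda-J')_+\\&\ge\tfrac m\lambda\Delta^\uparrow-\mathbb E|J'-m/\lambda|\ \ge\ \tfrac m\lambda\Delta^\uparrow-\sqrt m.\end{aligned}\tag{7}$$
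Combine (5)–(7), multiply by $\lambda/m$, and let $n\to\infty$, so that $s\to0$. ∎

### 5.3 The comparison for one example

**Lemma 3.** *Let $u=\ell$ be the 0-1 loss and let $D'=D$. For all $\lambda\ge1$, $h_0$ and $c$,*
$$\mathsf{Up}(h_0,c)\le\lambda\,\mathsf{Down}(h_0,c)+\mathbb E(p_{\max}-\lambda p_{\min})_+ .$$

*Proof.* Fix $x$ and put $k=h_0(x)$. For $j\ne k$, let
$$t_j=\sup\{[1-c(h)]_+:h(x)=j\},$$
with $t_j=0$ if there is no such $h$. Let $t=\max_{j\ne k}t_j\in[0,1]$.

The loss of $h_0$ can be raised only when $y=k$. So the conditional contribution of $x$ to $\mathsf{Up}$ is $p_kt\le p_{\max}t$.

The loss can be lowered only when $y=j\ne k$, and only by predicting $j$. So the contribution to $\mathsf{Down}$ is $\sum_{j\ne k}p_jt_j\ge p_{\min}t$.

Finally, $p_{\max}t\le\lambda p_{\min}t+(p_{\max}-\lambda p_{\min})_+$. Integrate over $x$. ∎

### 5.4 Putting the lemmas together

Fix $\xi>\epsilon_{\rm reg}(m,\delta)$, and let $g_\xi$ be $g$ with $\xi$ in place of $\epsilon_{\rm reg}$. Lemma 1 gives a class $\mathcal H^\star$ that contains $h_S$ with probability at least $1-3\delta$ and satisfies
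$$0\le\Delta^\downarrow\le g_\xi-2/\sqrt m .$$
Letting $\xi$ decrease shows in particular that $g\ge2/\sqrt m$.

We claim that $\Delta^\uparrow=\mathbb E\sup_{\mathcal H^\star}(\hat L_S-L_D)$ is at most $\Psi_D(g_\xi)$.

- If $g_\xi<\mathbb Ep_{\min}$, apply Lemmas 2 and 3 with $B=1$ and with the threshold $\lambda$ from (1) at $g_\xi$.
- Otherwise $\Psi_D(g_\xi)=\mathbb Ep_{\max}$. The claim then holds because every hypothesis has $L_D\ge1-\mathbb Ep_{\max}$.

By McDiarmid's inequality, each of the two suprema exceeds its mean by more than $\zeta$ with probability at most $\delta$. Fact 1 now gives
$$\epsilon_{\text{unif-alg}}(m,5\delta)\le\max\{g_\xi,\Psi_D(g_\xi)\}+\zeta.$$
The concave function $\Psi_D$ is continuous on $(0,\infty)$, so we may let $\xi\downarrow\epsilon_{\rm reg}$.

For the converse, take an admissible $\mathcal S$ whose supremum in Definition 1 is $\epsilon$. Setting $S'=S$ gives $\epsilon_{\rm gen}\le\epsilon$. Next, let $R=1-L_D$ on $\{h_S:S\in\mathcal S\}$ and $R=\infty$ elsewhere. For $S\in\mathcal S$, every finite value of $\hat L_S+R$ lies in $[1-\epsilon,1+\epsilon]$. Hence $h_S$ is a $2\epsilon$-minimizer. ∎

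## 6 Neural networks trained with cross-entropy

Networks are usually trained with one loss and evaluated with another, and Lemma 2 allows for this. In this section $h$ ranges over the weights of an arbitrary architecture, $h(x)$ is the softmax output, and $\ell_h(x,y)=-\ln h(x)_y$.

Consider an evaluation loss $u_h(z)=u(h(x),z)\in[0,1]$. We call it **$\Lambda$-Lipschitz**, for $\Lambda\ge1$, if
$$|u(q,z)-u(q',z)|\le\Lambda\,\mathrm{TV}(q,q')$$
for all $z$ and all probability vectors $q,q'$. For instance, the ramp loss with threshold $\gamma\le1$ on the margin $q_y-\max_{k\ne y}q_k$ is $(2/\gamma)$-Lipschitz, and it upper bounds the 0-1 error.

**Theorem 3.** *Let $\delta\in(0,1/6)$ and let $R$ be any regularizer. Suppose that each of the following holds with probability at least $1-\delta$:*

- *$h_S$ is a $\xi$-minimizer of the regularized cross-entropy $\hat L_S+R$;*
- *its cross-entropy gap satisfies $L_D(h_S)-\hat L_S(h_S)\le g_0$;*
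- *its test cross-entropy has second moment at most $B^2$.*

*Put $g=g_0+\xi+B/\sqrt{m\delta}+(B+1)/\sqrt m$. Then a fixed class $\mathcal H^\star$ contains $h_S$ with probability at least $1-4\delta$ and has the following property. For every $\Lambda$-Lipschitz $u$ and every $\eta\in(0,1]$, with independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_{h\in\mathcal H^\star}\frac1m\sum_{i=1}^m\sigma_iu_h(z_i)\le\frac{\Lambda g}{\eta}+\mathbb P[p_{\min}<\eta].$$
*Moreover, for the loss $u$,*
$$\epsilon_{\text{unif-alg}}(m,6\delta)\le\frac{\Lambda g}{\eta}+\mathbb P[p_{\min}<\eta]+\zeta .$$

*Proof.* Take $\mathcal H^\star$ from Lemma 1.

If $d=\max_k\ln(q_k/q_k')$, then $d\ge0$ and
$$\mathrm{TV}(q,q')=\sum_k(q_k-q_k')_+\le1-e^{-d}\le d.$$
So any change in the softmax output lowers the cross-entropy of some label by at least the size of the change.

Fix $h_0$ and $c$, and define
$$t(x)=\max_k\sup_{h\in\mathcal H^\star}\big[\ell_{h_0}(x,k)-\ell_h(x,k)-c(h)\big]_+ .$$
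For the family $u/\Lambda$, the preceding inequality gives $\mathsf{Up}\le\mathbb E\min\{1/\Lambda,t(x)\}$. Also $\mathsf{Down}\ge\mathbb E[p_{\min}(x)t(x)]$. Splitting according to whether $p_{\min}\ge\eta$, we get
$$\mathsf{Up}\le\mathsf{Down}/\eta+\mathbb P[p_{\min}<\eta]/\Lambda .$$
Apply Lemma 2 with $\lambda=1/\eta$ and multiply by $\Lambda$:
$$\mathbb E\sup_{\mathcal H^\star}(\hat U_S-U)\le\Lambda g/\eta+\mathbb P[p_{\min}<\eta].$$

The same argument applies to $1-u$, which bounds the opposite deviation. McDiarmid's inequality and Fact 1 then give the second claim.

For the first claim, let $D'$ be the law of $(z,\sigma)$ and apply the argument to $\frac12+\sigma\big(u_h(z)-\frac12\big)$. This family is also $\Lambda$-Lipschitz, and each member has mean $\frac12$. ∎

Depth, width and weight norms do not appear in the bound.

The thesis distinguishes the failure of u.c. from *pseudo-overfitting*, in which real-valued outputs behave differently on training and test data. For regularized minimizers under label noise, Theorem 3 ties the two together: u.c. can fail only if there is a visible train–test gap in cross-entropy.

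The order $1/\eta$ cannot be improved. In the binary warm-up, give the predicted label probability $3/4$. The cross-entropy is then $\ln\frac43$ plus $\ln3$ times the 0-1 loss, and the ramp loss with $\gamma=1/2$ equals the 0-1 loss. So Theorem 1 applies, with the gap multiplied by $\ln3$.

## 7 Weight decay inside SGD is not enough

It is tempting to conclude that label noise and weight decay together rescue u.c. However, our theorems require the objective to be approximately *minimized*. To see the difference, we add both ingredients to the linear example of the thesis, with simpler constants.

**Setup.** Fix $\eta\in(0,1/2)$ and let $N=m^3$. Draw a uniform sign $y^\star$ and set
$$x=(y^\star/\sqrt m,\ \nu),\qquad\nu\sim\mathcal N(0,I_N/N).$$
The label is $y=\sigma y^\star$, where the independent sign $\sigma$ equals $-1$ with probability $\eta$. Starting from $w=0$, the algorithm makes one pass of the updates
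$$w\leftarrow(1-m^{-1/2})\,w+y_tx_t,$$
and outputs $h_S(x)=\operatorname{sign}\langle w,x\rangle$. This is SGD with unit step size on $-y\langle w,x\rangle+\|w\|^2/(2\sqrt m)$.

**Theorem 4.** *As $m\to\infty$, the training and test errors both converge in probability to the Bayes error $\eta$. For every $\delta\in(0,1/10)$, with respect to the 0-1 loss,*
$$\epsilon_{\rm gen}\to0,\qquad\liminf\epsilon_{\text{unif-alg}}\ge1-\eta,\qquad\liminf\epsilon_{\rm reg}\ge\eta .$$

*Proof.* Let $r_t=(1-m^{-1/2})^{m-t}$, so that $\sum_tr_t\sim\sqrt m$ and $\|r\|^2\sim\sqrt m/2$. Let $V$ be the $m\times N$ matrix with rows $y_t\nu_t$. Its entries are independent $\mathcal N(0,1/N)$ variables, independent of all the signs. The output is $w=(w_1,w_2)$, where
$$w_1=m^{-1/2}\sum_tr_t\sigma_t,\qquad w_2=V^\top r .$$
By Chebyshev's inequality, $w_1\to1-2\eta$ in probability.

With probability at least $1-2e^{-m/2}$, all singular values of $V$ lie within $2\sqrt{m/N}=2/m$ of $1$ (Davidson and Szarek, 2001). On this event,
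$$\|w_2\|=O(m^{1/4}),\qquad Vw_2=r+e,\qquad\|e\|=O(m^{-3/4}).$$
The margin on any example is
$$y\langle w,x\rangle=\sigma w_1/\sqrt m+\langle w_2,y\nu\rangle.\tag{8}$$

*Test data.* The second term of (8) is a centered Gaussian with standard deviation $O(m^{-5/4})$. The first term dominates, so the test error tends to $\eta$.

*Training data.* At example $t$, the second term is $r_t+e_t$. For $t\le m-\sqrt m\ln m$ we have $r_t\le1/m$, so the first term dominates again. The remaining examples are a vanishing fraction, so the training error also tends to $\eta$.

*Bad datasets.* Fix an orthogonal $m\times m$ matrix $Q$ with $Qr=(\|r\|/\sqrt m)\mathbf 1$. Form $S^\pm$ by keeping all the signs and replacing $V$ by $\pm QV$. Both datasets have law $D^m$. At every example of $S^\pm$, the second term of (8) is
$$\pm\|r\|/\sqrt m+O(m^{-3/4}).$$
This has order $m^{-1/4}$ and dominates the first term. So, with probability tending to one,
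$$\hat L_{S^+}(h_S)=0\qquad\text{and}\qquad\hat L_{S^-}(h_S)=1.$$

Fact 2, applied to $S^-$, gives $\liminf\epsilon_{\text{unif-alg}}\ge1-\eta$ at every confidence parameter below $1/2$, including $5\delta$. Corollary 1(a) with $\kappa=(1-\eta)/\eta$ then gives $\liminf\epsilon_{\rm reg}\ge\eta$. ∎

The exact minimizer of the same objective is proportional to $\sum_ty_tx_t$. Repeating the calculation with $r=\mathbf 1$ shows that it fits every flipped label and that its gap tends to $\eta$. Its ability to fit noise is therefore visible in its gap. SGD has the same ability, as $S^+$ shows, but it forgets most examples before training ends.

## 8 Further remarks

### 8.1 One-sided uniform convergence

The thesis notes that its lower bounds do not cover one-sided u.c. When the test error is small they cannot, since $L_D-\hat L_S\le L_D$ (Zhou et al., 2020). Glasgow et al. (2023) obtain one-sided lower bounds by requiring one class to serve several distributions.

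Label noise changes this for a single distribution. If $p_{\max}\le\kappa p_{\min}$, Lemmas 2 and 3 show that one-sided u.c. on any class implies two-sided u.c., at the cost of a factor $\kappa$ and sampling error. In Theorem 4, the dataset $S^+$ forces even the tightest one-sided bound to be at least $\eta-o(1)$, while the true gap vanishes.

### 8.2 What happens on noiseless data?

Our lemmas also constrain algorithms trained on clean labels, since the noise can be introduced in the analysis.

**Proposition 1.** *Let $K=2$ and $\delta\in(0,1/6)$. Let $\tilde S$ be $S$ with each label flipped independently with probability $\eta\in(0,1/2]$. Suppose that, for some regularizer $R$, the output $h_S$ is a $\xi$-minimizer of $\hat L_{\tilde S}+R$ with probability at least $1-\delta$. Then, on the original distribution,*
$$\epsilon_{\text{unif-alg}}(m,6\delta)\le\frac1\eta\Big((1-2\eta)\,\epsilon_{\rm gen}(m,\delta)+\xi+2\zeta+\frac2{\sqrt m}\Big)+\zeta .$$

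*Proof.* Flipping labels maps an error rate $e$ to $\eta+(1-2\eta)e$ in expectation. By Hoeffding's inequality, applied conditionally on $S$, the gap of $h_S$ on the flipped data is at most $(1-2\eta)\epsilon_{\rm gen}+\zeta$ with probability at least $1-2\delta$. Lemma 1, applied to the pair $(h_S,\tilde S)$, gives a class containing $h_S$ with probability at least $1-4\delta$.

In Lemma 2, use the flipped distribution for $\mathsf{Down}$ and the original one for $\mathsf{Up}$, with $u=\ell$ or $u=1-\ell$. With $t$ as in Lemma 3, we have $\mathsf{Up}\le\mathbb Et$ and $\mathsf{Down}\ge\eta\,\mathbb Et$. So $\lambda=1/\eta$ and $\tau=0$ are admissible. McDiarmid's inequality and Fact 1 finish the proof. ∎

Now suppose $\epsilon_{\rm gen}\to0$ and $\epsilon_{\text{unif-alg}}\to1$, as can be arranged in the examples of the thesis. Then $\xi\ge\eta-o(1)$ for *every* regularizer. Re-optimizing on the corrupted labels gains as much as memorizing all of them at no cost would.

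### 8.3 Limitations

The class $\mathcal H^\star$ depends on the distribution, as Definition 1 permits. We have shown that a u.c. explanation exists, but our bounds are not certificates computable from the training set. They give nothing for learners that interpolate noisy labels, and Theorem 1 shows that this is unavoidable. Finally, applying Theorem 3 to a particular optimizer requires control of its suboptimality for some regularizer, which we do not provide for nonconvex training.

## 9 Conclusion

For regularized minimizers, the worst-case gap between generalization and uniform convergence is set by the label noise, through the curve $\Psi_D$. When every label has probability bounded away from zero, the tightest u.c. bound of any algorithm is comparable, up to sampling error, to its generalization error plus its regularization error. In that setting, a failure of u.c. for a generalizing algorithm proves that the algorithm has no implicit regularizer. It remains open which practical optimizers have small regularization error, and how it depends on batch size and learning rate.
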